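# Reweighting a Dynamics Belief Can Need Exponentially More Data than Penalizing Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimism-Modulated Dynamics Belief (PMDB) avoids reward penalties in offline reinforcement learning (RL) by reweighting the candidate transitions at each state-action pair. We determine, up to a logarithmic factor, how far any choice of weights can take this approach. The setting has $M$ candidate models, a correct prior, effective horizon $H\ge2$, and $n$ independent transitions that cover a comparator policy with concentrability $C$. For $M\ge 8$, every algorithm that returns an optimal policy of a reweighted model has worst-case Bayesian regret $\Omega(\min\{H,\sqrt{H^3CM/n}\})$. PMDB attains this rate up to a logarithmic factor when its candidate set is large enough. In contrast, planning once in the posterior-mean model with a squared Hellinger penalty has Bayesian regret $O(\sqrt\beta+\beta)$, where $\beta=H^3C\log M/(n+1)$. The penalty applies even when all candidate transitions have the same expected value. We prove that backups depending only on the local belief and the value function need this charge to achieve such a guarantee, and that its size is optimal up to a constant factor.

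## 1 Introduction

Model-based offline RL plans with dynamics learned from a fixed dataset, so it must decide what to do where those dynamics are uncertain. One answer is to penalize the uncertainty. MOPO [2] lowers the reward where the learned model is unreliable, and MOReL [3] sends the agent to a low-reward absorbing state.

Guo, Shao and Geng [1] argue that this is too conservative. Candidate models may disagree about the next state and still agree about its value, in which case a penalty appears to serve no purpose. Their method, PMDB, draws $N$ transitions from a belief and backs up the one with the $k$th lowest value. Their Theorem 2 shows that this amounts to planning in an MDP whose transitions are reweighted averages of the candidates. The method performs well on benchmarks, and later work has proposed other weights [4]. It is natural to ask how much better weights could achieve.

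We show that, in the worst case, they can achieve very little. We give the planner a correct prior over $M$ models, the exact posterior and unlimited computation, and we let it choose the weights arbitrarily. On one family of instances, the data come from a nearly optimal policy, yet the planner obtains almost no reward until it has $\Omega(M)$ samples. For effective horizon $H\ge2$, the best worst-case Bayesian regret of such planners against a covered comparator is $\min\{H,\sqrt{H^3CM/n}\}$, up to a logarithmic factor. PMDB with a suitable $N$ already attains it.

A reward penalty computed from the same belief replaces $M$ by $\log M$ in the sample complexity. The reason is that an ambiguous transition can correlate the next state with the unknown model. Although it changes no predicted value, it can lead the agent to exactly the state at which the true model departs from the others. The penalty pays for this correlation. We prove that the squared Hellinger dispersion of the belief is enough to pay, and that a local backup cannot pay less by more than a constant factor. All proofs are in Appendix A.

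## 2 Preliminaries

**Markov decision process (MDP).** The state and action spaces are finite. The reward $r(s,a)\in[0,1]$, the initial distribution $\rho_0$ and the discount $\gamma\in(0,1)$ are known, and $H=1/(1-\gamma)$. Policies are stationary. For a transition model $T$, write $T^{sa}=T(\cdot|s,a)$, and let $d^\pi_T$ be the normalized discounted state-action occupancy of $\pi$. The return is $J(\pi,T)=H\,\mathbb E_{d^\pi_T}[r]$. We abbreviate $\mathbb E_{s'\sim\tau}V(s')$ to $\tau V$.

**Offline RL with a dynamics belief.** An *instance* specifies models $T_1,\dots,T_M$, a positive prior $p$ on $[M]$, a data distribution $\mu$, and comparator policies $\pi_1,\dots,\pi_M$ satisfying
$$d^{\pi_\theta}_{T_\theta}\le C\mu\qquad\text{for every }\theta\in[M].$$
Nature draws $\theta\sim p$. The dataset $\mathcal D$ consists of $n\ge1$ independent triples with $(s,a)\sim\mu$ and $s'\sim T_\theta^{sa}$. An algorithm with output $\hat\pi$ has Bayesian regret
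$$\mathrm{Reg}=\mathbb E\big[J(\pi_\theta,T_\theta)-J(\hat\pi,T_\theta)\big].$$
Let $w$ be the posterior of $\theta$. The *dynamics belief* $\mathbb P^{sa}$ is the law of $T_\theta^{sa}$ under $w$, and $\bar T=\sum_\theta w(\theta)T_\theta$ is the mean model.

**PMDB.** For $1\le k\le N$, the optimal values of the game in [1] solve
$$Q(s,a)=r(s,a)+\gamma\,\mathbb E\big[k\text{th smallest of }\tau_1V,\dots,\tau_NV\big],\qquad V(s)=\max_aQ(s,a),\tag{1}$$
where the $\tau_i$ are independent draws from $\mathbb P^{sa}$. Order statistics are nonexpansive in the maximum norm, so the solution is unique. By PMDB we mean the exact planner that returns a greedy policy for it.

**Hellinger distance.** We use $h^2(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$. It is convex in each argument, and it satisfies $\mathrm{TV}\le h$, $h^2\le2\,\mathrm{TV}$ and $h^2\le D_{\mathrm{KL}}$.

## 3 Limits of Reweighted Dynamics Belief

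### 3.1 Formulation

**Reweighting planner.** A model $\tilde T$ is *reweighted* if
$$\tilde T^{sa}\in\mathrm{conv}\{T_1^{sa},\dots,T_M^{sa}\}\qquad\text{for every }(s,a).$$
A *reweighting planner* is an algorithm whose output always maximizes $J(\cdot,\tilde T)$ for some reweighted $\tilde T$. The weights may differ between pairs. They may depend on the whole instance, on the data and on internal randomness.

Any backup that stays between the smallest and the largest of the values $T_\theta^{sa}V$ gives such a planner: at the fixed point, choose weights that reproduce the backed-up value. The class therefore contains:

- PMDB, with any data-dependent choice of $(N,k)$;
- the exact form of the hybrid belief of [4], and quantile backups over the belief [5];
- $(s,a)$-rectangular robust MDPs whose uncertainty sets consist of candidate transitions;
- planning in a posterior-mean, maximum-likelihood or sampled model.

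**Hard instances.** The parameters are an integer $m\ge1$ and numbers $0<\Delta\le\sigma\le1$ and $b,\kappa\in(0,1)$. The states are a start $s_0$, *relays* $y\in\{0,1,\dots,M\}$, *tests* $x\in[M]^m$, and two absorbing states $\oplus,\ominus$. The reward is $1$ at $\oplus$, $\kappa$ for the action *probe*, and $0$ otherwise.

Let $\nu$ be uniform on the tests. To sample from $\nu_y$, draw from $\nu$ and overwrite a uniformly chosen coordinate with $y$. Write $\theta\in x$ if some coordinate of $x$ equals $\theta$. Model $T_\theta$ is as follows.

| State | Action | Next state |
|---|---|---|
| $s_0$ | safe | relay $0$ |
| $s_0$ | probe | relay $\theta$ with probability $1-\kappa$, otherwise a uniform relay in $[M]$ |
| relay $y\ge0$ | blind | $\ominus$ with probability $b$, otherwise $x\sim\nu$ |
| relay $y\ge1$ | marked | $\oplus$ with probability $b$, otherwise $x\sim\nu_y$ |
| test $x$ | either | $\oplus$ with probability $\sigma-\Delta\mathbf 1\{\theta\in x\}$, otherwise $\ominus$ |

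There are two actions at every state, and at relay $0$ both are blind. The prior is uniform. The comparator in every model is the behavior policy $\pi_{\rm b}$ that always takes the first action, so it plays safe and then blind. By symmetry its occupancy $d_{\rm b}$ does not depend on $\theta$. The data distribution $\mu$ is $d_{\rm b}/C$, with the remaining mass placed on $\ominus$.

The average of $\nu_y$ over $y$ is $\nu$. Whatever values a planner assigns to the tests, the marked action therefore reaches equally good tests on average, and it also offers a direct chance of reward. In the true model, however, the relay almost always carries the label $\theta$. The marked action then leads to a test that this model makes worse.

### 3.2 Sample Complexity of Reweighting

The first result shows that almost the entire return can be lost.

**Theorem 1 (Failure of Every Reweighting).** *Let $\gamma\ge1/2$, $0<\varepsilon\le1/8$ and $M\ge\varepsilon^{-4}$. There is an instance with two actions, a uniform prior on $M$ models and $C=1$ with the following properties.*

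1. *In every model, $\mu$ is the occupancy of a policy $\pi_{\rm b}$ whose return is at least $\gamma^3(1-2\varepsilon)H$ and is within $\varepsilon H$ of optimal.*
2. *If $n\le\varepsilon^4HM$, every reweighting planner has $J(\hat\pi,T_\theta)\le2\varepsilon H$ with probability at least $1-2\varepsilon$.*

Noisy tests give a lower bound at every sample size.

**Theorem 2 (Lower Bound).** *For every $\gamma\ge1/2$, $M\ge8$, $C\ge1$ and $n\ge1$, there is an instance with $2M+4$ states and two actions on which every reweighting planner has*
$$\mathrm{Reg}\ \ge\ \frac1{6000}\min\Big\{H,\sqrt{H^3CM/n}\Big\}.$$

This bound is nearly attained by the weights of [1].

**Theorem 3 (Upper Bound for PMDB).** *On every instance and for all $1\le k\le N$, PMDB has*
$$\mathrm{Reg}\ \le\ \sqrt{\frac{6H^3CM\,(2+\log(NM))}{n}}+\frac{H^2Mk}{N+1}.$$

Fix $k$ and take $N=\lceil k\sqrt{HMn}\,\rceil$. The second term is then at most $\sqrt{H^3M/n}$. Since regret never exceeds $H$, Theorems 2 and 3 agree in all of $H,C,M,n$ up to a factor $O(\sqrt{\log(HMn)})$. No other weighting rule improves the worst-case regret of PMDB by more than this factor.

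**Remark 1** (Low-Dimensional Models). *Theorem 2 uses $m=1$. Represent the labels in $[M]$ by unit vectors $e_1,\dots,e_M\in\mathbb R^d$ with pairwise inner products at most $1/2$, which is possible with $M=e^{\Omega(d)}$. A test then succeeds with probability $\sigma-\Delta\,\mathrm{ReLU}(2\langle e_\theta,e_x\rangle-1)$. The only unknown is the weight vector of one neuron, and the required sample size is exponential in its dimension.*

**Remark 2** (Observed Transitions). *The implementation in [1] also fits the observed transitions directly. Suppose a planner may replace $\tilde T^{sa}$ arbitrarily at pairs that occur in $\mathcal D$. Take $R$ disjoint copies of the instance sharing one $\theta$, with $\rho_0$ and $\mu$ spread evenly over them. The data touch at most $n$ copies, and the proof applies to every other copy. On this larger state space, the bound of Theorem 2 decreases by at most $Hn/R$.*

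## 4 Policy Optimization with a Dispersion Penalty

### 4.1 A Penalty with Logarithmic Sample Complexity

For a belief $\mathbb P$ over next-state distributions with mean $\bar\tau$, define its *dispersion*
$$u(\mathbb P)=\mathbb E_{\tau\sim\mathbb P}\,h^2(\tau,\bar\tau),$$
and write $u(s,a)=u(\mathbb P^{sa})$. This is a function of the same local belief that PMDB uses.

The mean model redraws $\theta$ at every step, whereas the environment draws it once. The resulting error is of second order in the Hellinger distance.

**Theorem 4 (Accuracy of the Mean Model).** *For every distribution $w$ on $[M]$ and every policy $\pi$,*
$$\Big|\sum_\theta w(\theta)J(\pi,T_\theta)-J(\pi,\bar T)\Big|\ \le\ 50H^2\,\mathbb E_{d^\pi_{\bar T}}[u].$$

Subtracting $50Hu$ from the reward therefore gives a lower bound on the posterior expected return of every policy. Maximizing this bound is an ordinary planning problem.

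**Theorem 5 (Regret with Dispersion Penalty).** *Let $\hat\pi$ be optimal in the MDP with transitions $\bar T$ and reward $r-50Hu$. On every instance,*
$$\mathrm{Reg}\le\sqrt{6\beta}+1300\beta,\qquad \beta=\frac{H^3C\log M}{n+1}.$$

For regret $\varepsilon\le1$, the penalty needs $O(H^3C\log M/\varepsilon^2)$ samples. Under the conditions of Theorem 2 and for $\varepsilon<H/6000$, every reweighting planner needs $\Omega(H^3CM/\varepsilon^2)$ samples in the worst case.

### 4.2 Necessity of Penalizing Ambiguity

A penalty could be restricted to disagreement about values, for example by subtracting the standard deviation of $\tau V$ [6]. Such a backup need not be a reweighting, so we treat it separately.

A *local backup* is a real-valued function $\Phi(\mathbb P,V)$ that equals $\tau V$ when $\mathbb P$ is a point mass at $\tau$. It may be chosen after seeing the instance and the data, but the same function is used at all pairs. The associated planner is greedy for a solution of
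$$Q(s,a)=r(s,a)+\gamma\,\Phi(\mathbb P^{sa},V),\qquad V(s)=\max_aQ(s,a),$$
which we assume exists. We call $(\mathbb P,V)$ *unanimous at $v$* if $\tau V=v$ for every $\tau$ in the support of $\mathbb P$.

**Theorem 6 (Necessary Penalty).** *Let $\gamma\ge1/2$, $M\ge8$ and $0<\lambda\le1$. There is an instance with $M+3$ states, three actions and $C=1$, whose comparator is optimal in all $M$ models, such that the following holds. If $n\le M/8$ and a local backup satisfies*
$$\Phi(\mathbb P,V)\ge v-\lambda H/8\quad\text{whenever }(\mathbb P,V)\text{ is unanimous at }v\text{ and }u(\mathbb P)\le2\lambda,$$
*then its planner has $\mathrm{Reg}\ge\lambda H/30$.*

Taking $\lambda=1$ covers every local backup that leaves unanimous pairs unpenalized. In particular, PMDB needs $\Omega(M)$ samples even when the data come from an exactly optimal policy. The theorem also shows that the penalty in Theorem 5 has the right size. That theorem becomes false if $50$ is replaced by $1/32$, or if $u$ is replaced by a fixed function that is $o(u)$ as $u\to0$.

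## 5 Related Works

**Pessimism through a dynamics belief.** The analysis in [1] establishes contraction, monotonicity in $(N,k)$ and policy improvement. Lin, Wang and Zheng [4] mix several order statistics and bound the overestimation of return when the ensemble is likely to contain the true model. Neither work gives a sample complexity under partial coverage. It is known that making an uncertainty set rectangular can be conservative [7], and that marginal predictions can be insufficient for sequential decisions [8]. Theorems 1 and 2 allow the weights to use the full joint posterior and to be as pessimistic or optimistic as the planner likes. We know of no earlier lower bound for this class of planners.

**Offline RL with general model classes.** Uehara and Sun [9] obtain suboptimality $O(H^2\sqrt{C\log(M/\delta)/n})$ with probability $1-\delta$ by maximizing the worst return over a set of whole models. They also give a Bayesian method that repeatedly samples whole models. Wang et al. [10] sharpen the horizon dependence of the max-min approach. Logarithmic dependence on $M$ is thus known to be achievable, and the max-min guarantees hold for each fixed true model. These methods escape our lower bounds because their output need not be optimal in any reweighted MDP. Theorem 5 adds that, on average over a correct prior, a local penalty and one planning call suffice. The rate in Theorem 2 has the order of the tabular minimax rate [11] for that number of states, which uses no prior.

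Pointwise penalties have been compared unfavorably with global pessimism in linear and sparse linear models [12, 13]. Our comparison is between two uses of the same belief, and it favors the penalty.

**Techniques.** The separation resembles that between proper and improper learning [14]. Bonuses added to a posterior-mean model appear in online RL, including the inverse-count bonus of [15] and the information bonus of [16]. Our penalty is an offline counterpart of these. Lemma 1 below is known up to its constant [17, 18], and we include a short proof. The information argument in the proof of Theorem 5 is standard [19].

## 6 Discussion

Among planners that reweight candidate transitions, PMDB with a large enough candidate set is nearly optimal in the worst case. The class as a whole can need exponentially more data than a reward penalty. For local backups, closing the gap requires penalizing ambiguity that has no effect on predicted values.

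These are worst-case statements about exact planning with finitely many models, and they do not contradict the benchmark results of [1]. The hard priors correlate different state-action pairs, as shared parameters do, and the lower bounds say nothing about independent priors. The comparator in Theorems 1 and 2 is nearly optimal, while that in Theorem 6 is exactly optimal. The upper bounds assume a correct prior and an exact posterior. We leave open how well they transfer to trained ensembles.

## A Theorem Proof

### A.1 Preliminaries

Let $P,P'$ be laws of a sequence $X_1,\dots,X_L$ over a finite alphabet, specified by conditional laws $P_t,P'_t$ of $X_t$ at every history. Put $h_t=h(P_t,P_t')$ and $U=\mathbb E_P\sum_th_t^2$.

**Lemma 1 (Chain Rule).** $h^2(P,P')\le6U$.

*Proof.* Fix a history of length $t-1$. Let $g\in[0,1]$ be half the squared Hellinger distance between the two laws of its continuation. Let $g'(z)$ be the same quantity after appending $z$, with mean $\bar g$ and variance $v$ under $P_t$. Since $1-g=\sum_z\sqrt{P_tP_t'}\,(1-g')$,
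$$g=\frac{h_t^2}2+\bar g\sum_z\sqrt{P_tP'_t}+\sum_z\sqrt{P_t}\big(\sqrt{P_t'}-\sqrt{P_t}\big)(g'-\bar g)\le\frac{h_t^2}2+\bar g+h_t\sqrt v .$$
The function $\varphi(g)=g+g^2/2$ is increasing and 2-Lipschitz on $[0,1]$. Hence
$$\varphi(g)\le\varphi(\bar g)+h_t^2+2h_t\sqrt v\le\varphi(\bar g)+\frac v2+3h_t^2=\mathbb E_{P_t}\varphi(g')+3h_t^2 .$$
Complete histories have $g=0$. Backward induction gives $g\le\varphi(g)\le3U$ at the empty history. ∎

**Lemma 2 (Second-Order Remainder).** *Suppose $P_t'\ll P_t$ at every history. Let $\xi_t=P_t'(X_t)/P_t(X_t)-1$ and $Z_t=\prod_{i\le t}(1+\xi_i)$. Then*
$$\mathbb E_P\Big|Z_L-1-\sum_t\xi_t\Big|\le100U.$$

*Proof.* All expectations are under $P$, and $\mathbb E_t$ conditions on the first $t$ symbols. The process $Z_t$ is a nonnegative martingale with $Z_0=1$. Let $t_0$ be the first time at which $Z_t>4$, or $L$ if there is none. Define predictable coefficients by $c_t=Z_{t-1}-1$ for $t\le t_0$ and $c_t=-1$ for $t>t_0$. Then
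$$Z_L-1-\sum_t\xi_t=\sum_t(Z_{t-1}-1)\xi_t=\sum_tc_t\xi_t+(Z_L-Z_{t_0}).\tag{2}$$
Put $W=\sqrt{Z_L}-1$. By Lemma 1, $\mathbb EW^2\le6U$.

*Step 1: the last term of (2).* This term vanishes unless $Z_{t_0}>4$. For $z>4$ we have $z\le4(\sqrt z-1)^2$, and $(\sqrt z-1)^2$ is convex. Optional stopping and Jensen's inequality give
$$\mathbb E|Z_L-Z_{t_0}|\le2\,\mathbb E\big[Z_{t_0}\mathbf 1\{Z_{t_0}>4\}\big]\le8\,\mathbb E\big(\sqrt{Z_{t_0}}-1\big)^2\le8\,\mathbb EW^2\le48U.$$

*Step 2: the coefficients.* We have $|c_t|\le G:=\min\{3,\max_i|Z_i-1|\}$. Since $Z_t-1=2\,\mathbb E_tW+\mathbb E_t[W^2]$,
$$G\le2\max_t|\mathbb E_tW|+\min\{3,\max_t\mathbb E_t[W^2]\}.$$
By Doob's $L^2$ inequality, the first term has $L^2$ norm at most $4\sqrt{6U}$. By Doob's maximal inequality, the second has second moment at most $\int_0^32z\,(6U/z)\,dz=36U$. Thus $\|G\|_2\le(4\sqrt6+6)\sqrt U\le16\sqrt U$.

*Step 3: the sum in (2).* Let $\eta_t=\sqrt{1+\xi_t}-1$. Then $\mathbb E_{t-1}\eta_t^2=h_t^2$ and $\mathbb E_{t-1}\eta_t=-h_t^2/2$. So $\zeta_t=\eta_t+h_t^2/2$ is a martingale difference with conditional variance at most $h_t^2$, and
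$$\xi_t=2\zeta_t+(\eta_t^2-h_t^2).$$
Since $|c_t|\le3$, we have $\mathbb E\sum_t|c_t|\,|\eta_t^2-h_t^2|\le6U$.

Let $Y_t=\sum_{i\le t}c_i\zeta_i$, and let $A_t=(\epsilon+\sum_{i\le t}c_i^2h_i^2)^{1/2}$ for $\epsilon>0$. The process $A_t$ is predictable and nondecreasing, so
$$\mathbb E\frac{Y_t^2}{A_t}\le\mathbb E\frac{Y_{t-1}^2+A_t^2-A_{t-1}^2}{A_t}\le\mathbb E\frac{Y_{t-1}^2}{A_{t-1}}+2\,\mathbb E(A_t-A_{t-1}).$$
Summing gives $\mathbb E[Y_L^2/A_L]\le2\,\mathbb EA_L$, and Cauchy–Schwarz gives $\mathbb E|Y_L|\le\sqrt2\,\mathbb EA_L$. Letting $\epsilon\to0$ and applying Cauchy–Schwarz again,
$$\mathbb E|Y_L|\le\sqrt2\,\|G\|_2\sqrt U\le16\sqrt2\,U.$$
The total is at most $(48+6+32\sqrt2)U\le100U$. ∎

To apply these lemmas to an MDP, run $\pi$ and, after each action, toss a coin that halts the run with probability $1-\gamma$. Record states, actions and coins as separate symbols, and pad the record after halting. We call this the *halted run*. Under $T$, the pair at which it halts has law $d_T^\pi$.

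Let $P,P'$ be the laws of the first $L$ symbols under $T,T'$. Only the next-state symbols have different conditional laws, so
$$U\le H\,\mathbb E_{(s,a)\sim d_T^\pi}\,h^2(T^{sa},T'^{sa}).\tag{3}$$

**Corollary 1.** *If $d_T^\pi\le C\mu$, then*
$$\frac{\big(J(\pi,T)-J(\pi,T')\big)^2}{H^2}\le h^2(d^\pi_T,d^\pi_{T'})\le6HC\,\mathbb E_\mu h^2(T^{sa},T'^{sa}).$$

*Proof.* The first inequality follows from $\mathrm{TV}\le h$. For the second, combine Lemma 1, (3) and data processing, and let $L\to\infty$. ∎

### A.2 Proofs for Section 3

The next two lemmas concern the hard instances. Put
$$\alpha=\frac{\Delta^2}{\Delta^2+4mb^2},\qquad q=\nu\{x:\theta\in x\}\le\frac mM,\qquad \ell=\gamma^2H\big[\gamma(1-b)(1-q)\Delta-b\big].$$

**Lemma 3 (Optimal Policies of Reweighted Models).** *If $\pi$ maximizes $J(\cdot,\tilde T)$ for a reweighted $\tilde T$, then $\pi$ probes with probability one. It also plays marked with probability one at all but at most $\alpha M$ of the relays in $[M]$.*

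*Proof.* Let $\tilde V,\tilde Q$ be the optimal value functions of $\tilde T$. The suboptimality of $\pi$ equals $H\,\mathbb E_{d^\pi_{\tilde T}}[\tilde V(s)-\tilde Q(s,a)]$. Hence $\pi$ is greedy at every state that it reaches with positive probability.

All models agree on the safe action, at the relays and at the absorbing states, so $\tilde T$ agrees with them there. Blind is available at every relay, which gives $\tilde V(y)\ge\tilde V(0)$. Probing is therefore better than safe by at least $\kappa$. So $\pi$ probes, and it reaches every relay in $[M]$ with positive probability.

At a test, $\tilde V(x)=\gamma Hf(x)$ for some $f(x)\in[\sigma-\Delta,\sigma]$. With $g(y)=\nu_yf-\nu f$,
$$\tilde Q(y,\text{marked})-\tilde Q(y,\text{blind})=\gamma H\big[b+\gamma(1-b)g(y)\big].$$
This is positive whenever $g(y)>-b$.

Let $f_i(y)=\mathbb E_\nu[f\mid x_i=y]-\nu f$, so that $g=\frac1m\sum_if_i$. The functions $f_i(x_i)$ are the projections of $f-\nu f$ onto mutually orthogonal subspaces of $L^2(\nu)$. For $y$ uniform on $[M]$ we have $\mathbb Eg=0$, and the inequalities of Jensen and Bessel give
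$$\mathbb Eg^2\le\frac1m\sum_i\mathbb Ef_i^2\le\frac{\mathrm{Var}_\nu f}m\le\frac{\Delta^2}{4m}.$$
By Cantelli's inequality, $\Pr(g\le-b)\le\mathbb Eg^2/(\mathbb Eg^2+b^2)\le\alpha$. ∎

Let $P_\theta$ be the law of the dataset under $T_\theta$. Let $P_\varnothing$ be its law when every test succeeds with probability $\sigma$. The latter does not depend on $\theta$, because $\mu$ gives no mass to probing. The two sampling processes differ only at tests containing $\theta$, and
$$\mu\{(x,a):\theta\in x\}\le\frac{m}{HCM}.\tag{4}$$
Put $\delta=\max_\theta\mathrm{TV}(P_\theta,P_\varnothing)$.

**Lemma 4 (Loss in the True Model).** *Suppose $\ell\ge0$. Then $J(\pi_{\rm b},T_\theta)=\gamma^3H(1-b)(\sigma-q\Delta)$, and no policy exceeds this by more than $2\kappa H$. For every reweighting planner, with probability at least $1-\alpha-\delta$,*
$$J(\hat\pi,T_\theta)\le J(\pi_{\rm b},T_\theta)-\ell+2\kappa H.$$

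*Proof.* In $T_\theta$, the blind action has value $B=\gamma^2H(1-b)(\sigma-q\Delta)$, so $J(\pi_{\rm b},T_\theta)=\gamma B$. Every test drawn from $\nu_\theta$ contains $\theta$. The marked action at relay $\theta$ therefore has value
$$\gamma bH+\gamma^2H(1-b)(\sigma-\Delta)=B-\ell/\gamma .$$
If a policy has value $v$ at relay $\theta$, probing earns it at most $\kappa+\gamma(v+\kappa H)\le\gamma v+2\kappa H$. Since $v\le B$, this proves the bound for all policies. It also proves the displayed bound whenever $\hat\pi$ probes and plays marked at relay $\theta$.

Let $\mathcal Y\subseteq[M]$ be the set of relays at which $\hat\pi$ plays blind with positive probability. On datasets that are impossible under every model, define the output to be a fixed optimal policy of $T_1$. Lemma 3 then gives $|\mathcal Y|\le\alpha M$ for every dataset and every value of the planner's internal randomness. Consequently
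$$\Pr(\theta\in\mathcal Y)=\frac1M\sum_\theta P_\theta(\theta\in\mathcal Y)\le\frac1M\sum_\theta P_\varnothing(\theta\in\mathcal Y)+\delta\le\alpha+\delta.\qquad∎$$

**Proof of Theorem 1.** Take $\sigma=\Delta=C=1$, $b=\varepsilon$, $\kappa=\varepsilon/2$ and $m=\lceil\varepsilon^{-3}/4\rceil\le\varepsilon^{-3}$. Then $\alpha\le\varepsilon$ and $q\le\varepsilon$. Also $\ell\ge0$, since $(1-\varepsilon)^2/2\ge\varepsilon$. Coupling the two datasets and using (4) gives $\delta\le nm/(HM)\le\varepsilon$.

The first property follows from Lemma 4. For the second, note that $J(\pi_{\rm b},T_\theta)-\ell=\gamma^2bH\le\varepsilon H$ and $2\kappa H=\varepsilon H$, and apply Lemma 4 again. ∎

**Proof of Theorem 2.** Take
$$m=1,\qquad\sigma=\frac12,\qquad\Delta=\min\Big\{\frac12,\sqrt{\frac{HCM}{200n}}\Big\},\qquad b=\frac\Delta4,\qquad\kappa=\frac\Delta{3200}.$$
Then $\alpha=4/5$. The KL divergence of $\mathrm{Bernoulli}(1/2-\Delta)$ from $\mathrm{Bernoulli}(1/2)$ is at most $4\Delta^2$. By (4),
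$$D_{\mathrm{KL}}(P_\theta\|P_\varnothing)\le\frac{4n\Delta^2}{HCM}\le\frac1{50},$$
so Pinsker's inequality gives $\delta\le1/10$. Since $\gamma\ge1/2$ and $b,q\le1/8$,
$$\ell\ge\frac{H\Delta}4\Big(\frac{49}{128}-\frac14\Big)\ge\frac{H\Delta}{32}.$$
Lemma 4 yields $\mathrm{Reg}\ge\ell/10-2\kappa H\ge H\Delta/400$. Finally, $H\Delta\ge\frac1{15}\min\{H,\sqrt{H^3CM/n}\}$. ∎

**Proof of Theorem 3.** We begin with a discrete form of Theorem 2 of [1]. Let $V$ solve (1). Generate the candidates by drawing $N$ indices from $w$, and break ties by order of drawing. Let $\tilde w^{sa}$ be the law of the selected index. An index can be selected only if it is drawn, so
$$\tilde w^{sa}(\theta')\le\min\{1,Nw(\theta')\}.\tag{5}$$
With $\tilde T^{sa}=\sum_{\theta'}\tilde w^{sa}(\theta')T_{\theta'}^{sa}$, equation (1) is the optimality equation of $\tilde T$. Hence $0\le V\le H$ and $\hat\pi$ is optimal for $\tilde T$. It follows that
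$$\mathrm{Reg}\le\mathbb E\big[J(\pi_\theta,T_\theta)-J(\pi_\theta,\tilde T)\big]+\mathbb E\big[J(\hat\pi,\tilde T)-J(\hat\pi,T_\theta)\big].\tag{6}$$

*First term.* Let $\omega_{\theta\theta'}=\mathbb E_\mu h^2(T_\theta^{sa},T_{\theta'}^{sa})$. By convexity and (5),
$$\mathbb E_\mu h^2(T_\theta^{sa},\tilde T^{sa})\le\sum_{\theta'}\omega_{\theta\theta'}\min\{1,Nw(\theta')\}.$$
Condition on $\theta$, fix $\theta'$, and write $\omega=\omega_{\theta\theta'}$. Let $\Lambda$ be the likelihood ratio of $\theta'$ to $\theta$ on the dataset. Then
$$w(\theta')\le\Lambda/p(\theta),\qquad \mathbb E\sqrt\Lambda=(1-\omega/2)^n\le e^{-n\omega/2}.$$
Put $K=\sqrt{N/p(\theta)}\ge1$. Since $\min\{1,z\}\le\sqrt z$, the expected summand is at most
$$\omega\min\{1,Ke^{-n\omega/2}\}\le\frac{2(1+\log K)}n .$$
To check the last inequality, write $n\omega/2=\log K+t$ and use $te^{-t}\le1$ when $t>0$.

Now sum over $\theta'$ and average over $\theta$, using $\mathbb E\log(1/p(\theta))\le\log M$. This gives
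$$\mathbb E\,\mathbb E_\mu h^2(T_\theta^{sa},\tilde T^{sa})\le\frac{M(2+\log(NM))}n.$$
Corollary 1 and Jensen's inequality bound the first term of (6) by the square root in the theorem.

*Second term.* If at least $k$ of the drawn indices equal $\theta$, the $k$th smallest value is at most $T_\theta^{sa}V$. Therefore, at every pair,
$$\tilde T^{sa}V\le T_\theta^{sa}V+H\Pr\big(\mathrm{Bin}(N,w(\theta))<k\big).$$
Unrolling the Bellman equation of $\hat\pi$ gives
$$J(\hat\pi,\tilde T)-J(\hat\pi,T_\theta)\le H^2\Pr\big(\mathrm{Bin}(N,w(\theta))<k\big).$$
For every $z\in[0,1]$,
$$z\Pr(\mathrm{Bin}(N,z)<k)=\sum_{j=1}^{k}\frac j{N+1}\Pr(\mathrm{Bin}(N+1,z)=j)\le\frac k{N+1}.$$
Given $\mathcal D$, the law of $\theta$ is $w$. Summing over its $M$ values bounds the second term of (6) by $H^2Mk/(N+1)$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.** Let $P$ be the law of the first $L$ symbols of the halted run under $\bar T$. Let $P'_\theta$ be the corresponding law under $T_\theta$. If $w(\theta)>0$, then $T_\theta^{sa}\ll\bar T^{sa}$, so Lemma 2 applies. Denote its variables by $\xi_t^\theta$ and $Z_t^\theta$.

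By the definition of $\bar T$, we have $\sum_\theta w(\theta)\xi_t^\theta=0$ almost surely. The first-order terms therefore cancel:
$$\mathrm{TV}\Big(\sum_\theta w(\theta)P'_\theta,\,P\Big)=\frac12\,\mathbb E_P\Big|\sum_\theta w(\theta)\Big(Z_L^\theta-1-\sum_t\xi_t^\theta\Big)\Big|\le50H\,\mathbb E_{d^\pi_{\bar T}}[u].$$
The inequality uses Lemma 2 and (3). The quantity $J/H$ is the expected reward at the halting pair, and that reward lies in $[0,1]$. Letting $L\to\infty$ proves the theorem. ∎

**Proof of Theorem 5.** Let $e=\mathbb E\,\mathbb E_\mu h^2(T_\theta^{sa},\bar T^{sa})$. Conditioning on $\mathcal D$ shows that $e=\mathbb E\,\mathbb E_\mu[u]$.

Let $O_1,\dots,O_{n+1}$ be the data together with one more sample. By exchangeability, the mutual information
$$I_j=I(\theta;O_{j+1}\mid O_{1:j})=\mathrm{Ent}(O_{j+1}\mid O_{1:j})-\mathrm{Ent}(O_1\mid\theta)$$
is nonincreasing in $j$, where $\mathrm{Ent}$ is Shannon entropy. The chain rule gives $\sum_{j=0}^nI_j\le\log M$. Since $\mu$ does not depend on $\theta$, we have $I_n=\mathbb E\,\mathbb E_\mu D_{\mathrm{KL}}(T_\theta^{sa}\|\bar T^{sa})$. Hence
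$$e\le I_n\le\frac{\log M}{n+1}.$$

The policy $\hat\pi$ maximizes $\underline J(\pi)=J(\pi,\bar T)-50H^2\,\mathbb E_{d^\pi_{\bar T}}[u]$. By Theorem 4, $\mathbb E[J(\hat\pi,T_\theta)\mid\mathcal D]\ge\max_\pi\underline J(\pi)$. Therefore
$$\mathrm{Reg}\le\mathbb E\big[J(\pi_\theta,T_\theta)-\underline J(\pi_\theta)\big].$$
Write $d$ and $\bar d$ for the occupancies of $\pi_\theta$ under $T_\theta$ and $\bar T$. Corollary 1 and Jensen's inequality give
$$\mathbb E\,h^2(d,\bar d)\le6HCe,\qquad\mathbb E\big[J(\pi_\theta,T_\theta)-J(\pi_\theta,\bar T)\big]\le\sqrt{6H^3Ce}.$$
Pointwise, $\bar d\le2d+2(\sqrt{\bar d}-\sqrt d)^2$ and $u\le2$. Thus
$$\mathbb E\,\mathbb E_{\bar d}[u]\le2Ce+24HCe\le26HCe.$$
Altogether, $\mathrm{Reg}\le\sqrt{6H^3Ce}+1300H^3Ce$. ∎

**Proof of Theorem 6.** The states are the start $s_0$, tests $x\in[M]$, and absorbing states $\oplus,\ominus$. The only reward is $1$ at $\oplus$, and the prior is uniform. Under every action, test $x$ leads to $\ominus$ if $x=\theta$ and to $\oplus$ otherwise. The actions at $s_0$ are as follows, with all remaining probability going to $\ominus$.

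- *Blind* leads to a uniform test with probability $3\lambda/4$.
- *Marked* leads to test $\theta$ with probability $3\lambda/4$ and to $\oplus$ with probability $\lambda/4$.
- *Exit* leads to $\oplus$ with probability $\lambda/4$.

In every model, the return of blind exceeds that of either other action by
$$\gamma\lambda H\Big[\frac34\gamma\Big(1-\frac1M\Big)-\frac14\Big]\ge\frac{5\lambda H}{128}.$$
Let the comparator play blind, with a fixed action elsewhere. Let $\mu$ be its occupancy, which does not depend on $\theta$.

With probability at least $1-n/M\ge7/8$, no sampled transition starts at test $\theta$. Assume this event. The posterior is then uniform on the set $\mathcal X$ of tests at which no sampled transition starts, and $|\mathcal X|\ge7M/8$.

Because $\Phi$ is exact on point masses, $V(\oplus)=H$, $V(\ominus)=0$, and $V(x)=\gamma H$ for $x\notin\mathcal X$. All tests in $\mathcal X$ have the same belief, so they share one value $v_0\in\mathbb R$. The belief of the marked action is therefore unanimous, at $\lambda(H+3v_0)/4$. Its dispersion is at most $2\lambda$, since $h^2\le2\,\mathrm{TV}$. It follows that
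$$\frac{Q(s_0,\text{blind})}{\gamma\lambda}\le\frac{3H}{32}+\frac34\max\{v_0,0\},\qquad\frac{Q(s_0,\text{marked})}{\gamma\lambda}\ge\frac H8+\frac34v_0,\qquad\frac{Q(s_0,\text{exit})}{\gamma\lambda}=\frac H4 .$$
If $v_0\ge0$, marked is strictly better than blind. If $v_0<0$, exit is strictly better than blind. So on this event the planner never plays blind. Outside the event its loss is nonnegative, because the comparator is optimal. Hence
$$\mathrm{Reg}\ge\frac78\cdot\frac{5\lambda H}{128}\ge\frac{\lambda H}{30}.\qquad∎$$
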